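# The Exact Power of Noise-Stable Weight Space Alignment on Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned aligners such as Deep-Align replace an NP-hard search over neuron permutations by a forward pass, in the hope that typical inputs are easier than worst-case ones. We determine how far this can go for two independent MLPs with standard Gaussian weights, fixed depth and hidden widths proportional to $n\to\infty$. Call an aligner *$s$-stable* if noise of relative variance $s$ in one network changes a vanishing fraction of its output. For $s=(\log n)^{-\kappa}$ with $k<\kappa<k+1$, the best $s$-stable aligner, of any size or running time, asymptotically matches the best greedy schedule with $k$ parallel rounds. No $n^{-o(1)}$-stable aligner beats the limit of these schedules. We also compute the true optimum and characterize the width profiles for which stable aligners reach it. Finally, under a sensitivity bound on its logits, the best Sinkhorn output of Deep-Align is worth exactly one greedy round. For constant-width networks with a narrow output, this fraction of the optimum tends to $1/\sqrt2$ as the depth grows.

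## 1 Introduction

Weight alignment asks for the neuron permutations that bring two networks closest together. The problem is NP-hard (Ainsworth et al., 2023). Navon et al. (2024) proposed learning it for a given distribution of networks. Their architecture, Deep-Align, encodes each network separately, compares neuron features, and projects the resulting scores onto permutations. They proved that it can simulate activation matching and that it generically recovers a noiseless permutation.

These results leave the premise of the approach open. On unrelated networks drawn from a known distribution, can a learned map reach the optimum? Can it beat simple sequential optimization?

We answer both questions for independent Gaussian networks and all aligners that tolerate small input noise. Our main result, Theorem 4.1, shows that performance is a step function of noise tolerance: **each factor of $\log n$ in sensitivity buys exactly one round of greedy matching.** The steps converge to a limit that no $n^{-o(1)}$-stable aligner exceeds. That limit equals the optimum precisely when the widths satisfy an explicit funnel condition.

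The table gives two cases. Entries are expected inner products of the aligned weights, in units of $n^{3/2}\sqrt{2\log n}$.

| Architecture | One round | Limit for stable aligners | Optimum |
|---|---|---|---|
| Two hidden layers of width $n$, narrow input and output | $1$ | $4/3$ | $\sqrt2$ |
| Input and $L$ hidden layers of width $n$, narrow output | $L/\sqrt2+O(1)$ | $L$ | $L$ |

### 1.1 Previous work

Dayan et al. (2026) prove that weight-space networks are universal on inputs in general position. They place no bound on the sensitivity of the approximating network, which is the resource studied here.

The closest average-case result is by Du, Gong and Huang (2025). For two independent dense random graphs, they show that a greedy algorithm attains $\sqrt{8/9}$ of the optimal centered overlap, and that no *online* algorithm does better. The same ratio appears for large-average submatrices (Gamarnik and Li, 2018), again with a matching bound for online algorithms (Bhamidi et al., 2025). It reappears in the first row of our table. A learned aligner reads its whole input at once, so online bounds do not apply to it.

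Lower bounds from stability come from the overlap gap method (Gamarnik and Sudan, 2014; Gamarnik, Jagannath and Wein, 2020). Huang and Sellke (2022) used its branching version to find exact thresholds in spin glasses, for algorithms whose output overlaps concentrate. We borrow their idea of averaging over many continuations of a partial solution. We assume no such concentration. Instead, we derive the structure we need by combining hypercontractivity with pinning (Montanari, 2008; Raghavendra and Tan, 2012). To our knowledge, this argument and the staircase are new.

Our formula for the optimum has the form familiar from nonhierarchical random energy models (Bolthausen and Kistler, 2006). The funnel condition is analogous to the concavity criterion of Addario-Berry and Maillard (2020).

## 2 Preliminaries

**Weight spaces.** Fix $M\ge3$ and let $H=\{1,\dots,M-1\}$ index the hidden layers. The widths satisfy $d_m/n\to\alpha_m$, where $\alpha_m>0$ for $m\in H$ and $\alpha_0,\alpha_M\ge0$. The networks $v=[W_m,b_m]$ and $v'=[W'_m,b'_m]$ have independent $N(0,1)$ entries. Let $G$ be the group of hidden-neuron permutations. Throughout, $C$ denotes constants depending only on $\alpha$.

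**The score.** Minimizing $\|v-g_\#v'\|^2$ over $G$ is equivalent to maximizing $\langle v,g_\#v'\rangle$. The biases contribute only $O(n)$, so we use
$$S(X)=\sum_{m=1}^M\langle W_m,X_mW'_mX_{m-1}^T\rangle,\qquad X_0=X_M=\mathrm{Id},$$
and measure it in units of $U=n^{3/2}\sqrt{2\log n}$. If the $X_m$ are doubly stochastic, $S(X)$ is the expected score of independent random permutations with means $X_m$.

**Aligners.** An *aligner* is a sequence, indexed by $n$, of measurable maps $F$ from $(v,v')$ and an independent random seed to doubly stochastic matrices $(X_m)_{m\in H}$. Its *value* is $\limsup_n\mathbb E\,S(F(v,v'))/U$.

Let $v_s$ be $v$ with its weight matrices $W$ replaced by $\sqrt{1-s}\,W+\sqrt s\,W''$, where $W''$ is an independent copy. The aligner is *$s$-stable* if, with the same seed in both runs,
$$\mathbb E\|F(v,v')-F(v_s,v')\|_1=o(n).$$
Here $\|\cdot\|_1$ is the entrywise norm.

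**Gaussian tools.** We use four standard facts, with $z$ a standard Gaussian vector.

- The expected maximum of $N$ centered Gaussians of variance at most $1$ is at most $\sqrt{2\log N}$, asymptotically with equality for independent standard ones. For $1$-Lipschitz $f$, $\mathbb Ee^{x(f(z)-\mathbb Ef(z))}\le e^{x^2/2}$.
- *Sudakov–Fernique.* Of two centered Gaussian processes, the one whose increments all have larger variance has the larger expected maximum.
- *Hanson–Wright.* With probability at least $1-2e^{-x}$, $|z^TNz-\operatorname{tr}N|\le C(\|N\|_F\sqrt x+\|N\|_{op}x)$.
- *Nelson's hypercontractivity.* The noise operator $T_\varrho$ with correlation $\varrho$ satisfies $\|T_\varrho f\|_2\le\|f\|_{1+\varrho^2}$.

## 3 The random weight alignment problem and its optimum

**The optimum.** For $J\subseteq H$, put
$$a(J)=\sum_{m\in J}\alpha_m,\qquad e(J)=\sum_{m:\ m-1,m\in J\cup\{0,M\}}\alpha_{m-1}\alpha_m .$$
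Start from $J_0=\emptyset$. Until $H$ is exhausted, choose $J_r\supsetneq J_{r-1}$ to maximize the slope
$$\lambda_r=\frac{e(J_r)-e(J_{r-1})}{a(J_r\setminus J_{r-1})}.$$
The slopes are positive and, by maximality, nonincreasing.

**Proposition 3.1.** $\ \mathbb E\max_{g\in G}S(g)/U\to\mathrm{OPT}:=\sum_r a(J_r\setminus J_{r-1})\sqrt{\lambda_r}$.

**Greedy schedules.** A neuron with $xn$ matched neighbors can gain about $\sqrt{2xn\log n}$ by choosing its partner well. This motivates the next definition.

A *$k$-round schedule* is a sequence $0\le x^0\le\dots\le x^k=\alpha$ in $\mathbb R^{M+1}$ whose coordinates $0$ and $M$ always equal $\alpha_0$ and $\alpha_M$. The neurons counted by $x^0$ are matched without looking at the weights. Define
$$\mathrm{ALG}_k=\max_x\sum_{r=1}^k\sum_{m\in H}(x^r_m-x^{r-1}_m)\sqrt{x^{r-1}_{m-1}+x^{r-1}_{m+1}},\qquad \mathrm{ALG}_\infty=\sup_k\mathrm{ALG}_k .$$

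Call $\alpha$ a *funnel* if, for some $c\in H$, the numbers
$$\lambda(m)=\alpha_{m-1}\mathbf 1_{m\le c}+\alpha_{m+1}\mathbf 1_{m\ge c}\qquad(m\in H)$$
are nonincreasing from either end toward $c$. For a narrow output, $\alpha_M=0$, this says $\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{M-2}$.

**Proposition 3.2.** If $\alpha$ is a funnel, a schedule that matches one whole layer per round attains $\mathrm{OPT}$. Otherwise $\mathrm{ALG}_\infty<\mathrm{OPT}$.

## 4 Stable aligners

**Theorem 4.1 (the stability staircase).**

1. Let $k\ge0$ be an integer, $k<\kappa<k+1$ and $s=(\log n)^{-\kappa}$. The largest value of an $s$-stable aligner is $\mathrm{ALG}_k$. It is attained by a randomized, equivariant, polynomial-time aligner that outputs permutations.
2. If $s=n^{-o(1)}$, every $s$-stable aligner has value at most $\mathrm{ALG}_\infty$. If also $s=(\log n)^{-\omega(1)}$, the supremum of these values is $\mathrm{ALG}_\infty$.

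The upper bounds assume nothing about architecture, training or running time. They also cover low-degree algorithms. Suppose the output permutation matrices are within mean squared Frobenius distance $o(n)$ of a polynomial of degree $D=n^{o(1)}$ in $W$. The Hermite expansion shows that the aligner is $o(1/D)$-stable, so its value is at most $\mathrm{ALG}_\infty$.

**Idea of the proof.** We show that every stable aligner follows a hidden greedy schedule. An observer sees a few output assignments and then sees $W$ through decreasing noise. For each neuron, the observer keeps a list of plausible partners. Passing from probability $n^{-\varepsilon}$ to constant probability requires the noise to shrink by almost a factor $\log n$. The times at which true partners enter the lists therefore define rounds. We then show that neurons gain only against earlier rounds, and by no more than the greedy amount.

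## 5 Theoretical analysis of Deep-Align

**One pass is worth one round.** Deep-Align forms logits $Q_{m,i,j}$ as scaled cosines between Siamese neuron features and applies Sinkhorn normalization to $e^{Q_m}$. We consider the limit of this normalization, with any equivariant encoder. Define the *sensitivity* of integrable logits by
$$\Gamma=\sup_{0<s\le1/2}\frac1s\,\mathbb E\,\big\|Q(v,v')-\mathbb E[Q(v_s,v')\mid v,v']\big\|_\infty .$$

**Proposition 5.1.** For any logits with $\Gamma\le(\log n)^\kappa$, where $\kappa<k+1$, the Sinkhorn output has value at most $\mathrm{ALG}_k$. If $\Gamma=n^{o(1)}$, its value is at most $\mathrm{ALG}_\infty$. There is a Siamese cosine model with $O(n)$ channels, $\Gamma=O((\log n)^{5/4})$ and value $\mathrm{ALG}_1$.

Thus, for $5/4<\kappa<2$, the best model with $\Gamma\le(\log n)^\kappa$ has value exactly $\mathrm{ALG}_1$, however many channels it has. For scale, logits of degree $p$ in $W$ satisfy $\Gamma\le p^2\,\mathbb E\|Q\|_\infty$, and logits of order $\log n$ are what a softmax needs to select among $n$ candidates.

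**Channels.** At bounded precision, the linear number of channels is necessary.

**Proposition 5.2.** If each neuron is encoded by $d$ channels of $b$ bits, every Siamese aligner satisfies $\mathbb ES\le CU\sqrt{bd/n}$.

## 6 Conclusion

**Limitations.** We treat Gaussian weights and the weight-matching objective, not trained networks or loss barriers. The results are asymptotic, and the exact value at integer $\kappa$ is left open. The upper bounds do not cover all polynomial-time algorithms. In particular, they cover the Hungarian projection used at inference only when its output is stable, for example when it is within expected $\ell_1$ distance $o(n)$ of a stable Sinkhorn output.

**Summary.** On Gaussian networks, the best stable aligner is as good as a greedy schedule, and its noise tolerance determines the number of rounds. The widths alone decide whether these schedules reach the optimum.

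## A Proofs for Section 3

A *pattern* in a hidden layer $m$ is a $d_m\times d_m$ zero-one matrix with at most one $1$ per row and at most $\log n$ per column. In layers $0$ and $M$, the patterns are $\mathrm{Id}$ and $0$. Write $|A|$ for the number of ones in $A$.

For a pattern $A$ in layer $m\in H$ and a pair $B=(B_-,B_+)$ of patterns in layers $m-1$ and $m+1$, define the bilinear expression
$$A\circ B=(AW'_mB_-^T,\ B_+W'_{m+1}A^T).$$
Inner products and sizes of pairs are summed over the two components.

**Lemma A.1.** With probability $1-O(e^{-n})$, uniformly over all patterns,
$$\langle A\circ B,\tilde A\circ\tilde B\rangle=\langle A,\tilde A\rangle\langle B,\tilde B\rangle+O(n^{5/3}).$$

*Proof.* The left side is a quadratic form in $W'$. Its trace is the main term, its operator norm is at most $\log^2n$, and its Frobenius norm is $O(n\log^2n)$. Apply Hanson–Wright with $x=Cn\log n$ and take a union bound over the $e^{O(n\log n)}$ choices. ∎

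*Proof of Proposition 3.1.* For the upper bound, take any chain $(J_r)$ with positive nonincreasing slopes. Let $S_r$ be the part of the score from the matrices first counted in $e(J_r)$.

The sum $\sum_{i\le r}S_i/\sqrt{\lambda_i}$ depends only on the permutations in $J_r$, of which there are $\exp((a(J_r)+o(1))n\log n)$. Given $W'$, it is Gaussian, with a variance that does not depend on the permutations and has mean $(a(J_r)+o(1))n^2$. Its expected maximum is therefore at most $(a(J_r)+o(1))U$. Multiply by $\sqrt{\lambda_r}-\sqrt{\lambda_{r+1}}\ge0$, taking the slope after the last to be zero, and sum over $r$.

For the lower bound, condition on Lemma A.1 and maximize $S_1,S_2,\dots$ in turn. Each stage uses fresh matrices of $W$. At stage $r$, the covariance between choices $P$ and $\tilde P$ is, up to $o(n^2)$, a multilinear function of the agreement fractions $\langle P_m,\tilde P_m\rangle/d_m$. Checking the vertices of the cube and using the maximality of $\lambda_r$, this covariance is at most
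$$\lambda_rn\sum_{m\in J_r\setminus J_{r-1}}\langle P_m,\tilde P_m\rangle+o(n^2),$$
with equality up to $o(n^2)$ when $P=\tilde P$.

Add independent noise of suitable variance $o(n^2)$ to each choice, which changes the expected maximum by $o(U)$. The increments then dominate those of $\sqrt{\lambda_rn}\sum_m\langle Z_m,P_m\rangle$, where the $Z_m$ are standard Gaussian matrices. Letting each row take its best unused column shows that this process has expected maximum at least $(\sqrt{\lambda_r}\,a(J_r\setminus J_{r-1})-o(1))U$. Sudakov–Fernique finishes the proof. ∎

*Proof of Proposition 3.2.* For a continuous monotone path $x$ whose hidden coordinates go from $0$ to $\alpha$, put
$$\mathcal I(x)=\sum_{m\in H}\int\sqrt{x_{m-1}+x_{m+1}}\,dx_m .$$
A schedule's value is at most $\mathcal I$ of its polygonal path. Set $\mu_m=\lambda_r$ for $m\in J_r\setminus J_{r-1}$, and $\mu_0=\mu_M=\infty$. The AM–GM inequality gives
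$$\sqrt{x_{m-1}+x_{m+1}}\le\frac{\sqrt{\mu_m}}2+\sum_{m'=m\pm1}\frac{x_{m'}}{2\sqrt{\min(\mu_m,\mu_{m'})}}.\tag{1}$$
Integrate, using $\int x_{m'}dx_m+\int x_mdx_{m'}=\alpha_m\alpha_{m'}$. Each of the two terms contributes $\mathrm{OPT}/2$, so $\mathrm{ALG}_\infty\le\mathrm{OPT}$.

If $\alpha$ is a funnel, add layers from the two ends in nonincreasing order of $\lambda(m)$, finishing at $c$. This chain has slopes $\lambda(m)$. The upper bound in the previous proof gives $\mathrm{OPT}\le\sum_m\alpha_m\sqrt{\lambda(m)}$, which is the value of this schedule.

Conversely, suppose $\mathrm{ALG}_\infty=\mathrm{OPT}$. Paths parametrized by $\sum_{m\in H}x_m$ form a compact set under uniform convergence, and $\mathcal I$ is continuous on it. Hence some path has $\mathcal I=\mathrm{OPT}$, and (1) is an equality $dx_m$-almost everywhere.

In particular, $x_{m-1}+x_{m+1}=\mu_m$ on the support of $dx_m$. By monotonicity, both neighbors are constant from the moment layer $m$ starts until it finishes. So of any two adjacent layers, one finishes before the other starts. Count layers $0$ and $M$ as earliest.

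Now $\mu_m>0$ is the total width of the earlier neighbors of $m$, so every hidden layer has an earlier neighbor. The order therefore runs from both ends toward one layer $c$, and $\mu_m=\lambda(m)$. Equality in (1) also forces $\mu_{m'}\ge\mu_m$ whenever a hidden neighbor $m'$ is earlier. This is the funnel condition. ∎

**The table.** For $\alpha=(0,1,1,0)$ the chain has one step, of slope $1/2$, so $\mathrm{OPT}=\sqrt2$. Since $(1-x)\sqrt y+(1-y)\sqrt x\le1-xy$, with equality at $(1,0)$, we have $\mathrm{ALG}_1=1$. Let $\Psi$ be the symmetric function equal to $x\sqrt y+y^{3/2}/3$ for $x\ge y$. Along monotone paths $d\Psi\ge\sqrt y\,dx+\sqrt x\,dy$, with equality on the diagonal. Thus $\mathrm{ALG}_\infty=4/3$.

The second profile is a funnel with $\mathrm{OPT}=L$. To bound $\mathrm{ALG}_1$, use $\sqrt u\le(u+2)/(2\sqrt2)$ and group the terms by adjacent layers. Apart from $O(1)$ boundary terms, each pair contributes $(1-x_mx_{m+1})/\sqrt2\le1/\sqrt2$. Alternating zeros and ones attain this.

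## B Proofs for Section 4

### B.1 Revealing the input

Fix an $s$-stable aligner.

**Rounding.** Let $\mathcal N$ be the set of hidden neurons. We use correlated sampling (Kleinberg and Tardos, 2002). Add independent standard exponentials $E_{uj}$ to the seed and assign $u\in\mathcal N$ the partner $\pi(u)=\arg\min_jE_{uj}/X(u,j)$.

This preserves the expected score. Two probability vectors $p,\tilde p$ give the same partner with probability at least $\sum_j\min(p_j,\tilde p_j)/\sum_j\max(p_j,\tilde p_j)\ge1-\|p-\tilde p\|_1$, so it preserves stability too. Some column receives more than $\log n$ neurons only with probability $n^{-\omega(1)}$, in which case we output the identity. We may therefore assume that the output is a tuple $P$ of patterns encoding $\pi$.

**Times.** Fix $t_0\ge1$, $\delta\in(0,1)$ and $\varepsilon\in(0,1/100)$. Terms written $o(\cdot)$ may depend on these. Let $\rho=(\log n)^\gamma$, and choose $\gamma$ and $R$ as follows.

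- For part 1, take $\gamma=\kappa/(k+1)$ and $R=k+1$.
- For part 2, take $\gamma=1/2$ and the least $R\ge1$ with $\rho^R\ge1/s$.

In both cases $\gamma<1$, $\rho^R\ge1/s$ and $R=o(\log n/\log\log n)$.

Let $Y_t$ be $tW$ plus an independent standard Brownian motion. Given its past, $W$ is Gaussian with mean $Y_t/(1+t)$ and covariance $\mathrm{Id}/(1+t)$. Define $t_\ell$ by $1+t_\ell=(1+t_0)\rho^\ell$ for $0\le\ell\le R$.

**Pins.** Draw independent uniform neurons $u_1,u_2,\dots$. Let $\mathcal B$ be the $\sigma$-field generated by these neurons, $v'$, the biases and the seed. Consider the conditional entropies
$$h_K(\ell)=\mathrm H\big(\pi(u_{K+1})\mid\mathcal B,Y_{t_\ell},\pi(u_1),\dots,\pi(u_K)\big).$$
They lie in $[0,2\log n]$ and, by exchangeability, are nonincreasing in $K$.

There are $\Theta(\log n/\log\log n)$ scales $K^{(j)}=\lceil\sqrt n\rceil\lceil\log n\rceil^{4j}$ below $n^{3/4}$. By pigeonhole, for some $j$ the drops $\Delta_\ell=h_{K^{(j)}}(\ell)-h_{K^{(j+1)}}(\ell)$ satisfy
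$$\sum_\ell\Delta_\ell=O(R\log\log n)=o(\log n).\tag2$$
By pigeonhole again, some $K_0\in[K^{(j)},2K^{(j)})$ satisfies
$$\sum_\ell\big(h_{K_0}(\ell)-h_{K_0+1}(\ell)\big)=O(n^{-1/2}\log^2n).$$
Call $\pi(u_1),\dots,\pi(u_{K_0})$ the *pins*. Let $\mathcal F_\ell$ be generated by $\mathcal B$, the pins and $(Y_t)_{t\le t_\ell}$. Put $X_\ell=\mathbb E[P\mid\mathcal F_\ell]$. From here on, a subscript on $X$ denotes time.

Call a random pattern or pair $B$ *decorrelated* if $\|\operatorname{Cov}B\|_F\le n^{5/6}$ and $\operatorname{Var}|B|\le n^{11/6}$.

Let $D_\ell$ be the sum, over all $u,u'\in\mathcal N$, of the squared $\ell_1$ distance between the law of $(\pi(u),\pi(u'))$ given $\mathcal F_\ell$ and the product of its marginals. The difference $h_{K_0}-h_{K_0+1}$ is the average conditional mutual information of these pairs. Pinsker's inequality therefore gives $\sum_\ell\mathbb ED_\ell=O(n^{3/2}\log^2n)$.

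If $B$ is the restriction of $P$ to an $\mathcal F_\ell$-measurable set of entries, then given $\mathcal F_\ell$,
$$\|\operatorname{Cov}B\|_F\le\sqrt{D_\ell},\qquad\operatorname{Var}|B|\le|\mathcal N|\sqrt{D_\ell}.\tag3$$
So with probability $1-o(1)$, all such restrictions are decorrelated at every time $\ell$.

### B.2 Partners are revealed slowly

**Lemma B.1.** Let $x$ be a finitely valued function of $(\mathcal B,W)$, and let $p_t$ be its law given $(\mathcal B,Y_t)$. Let $t<t'$ and $r=(1+t')/(1+t)$. If $\mathcal J$ is a set of at most $N$ values determined by $(\mathcal B,Y_{t'})$, then for every $a>0$,
$$\mathbb P\big(x\in\mathcal J,\ p_t(x)<(Ne^{2a})^{-2r}\big)\le2e^{-a}.$$

*Proof.* Given $(\mathcal B,Y_t)$, conditioning on $Y_{t'}$ acts as the noise operator with $\varrho^2=1-1/r$. For each fixed value $y$, hypercontractivity applied to $\mathbf 1_{x=y}$ gives
$$\mathbb E[p_{t'}(y)^2\mid\mathcal B,Y_t]\le p_t(y)^{2/(2-1/r)}\le p_t(y)^{1+1/(2r)}.$$
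Summing over $y$ yields $\mathbb E[p_{t'}(x)p_t(x)^{-1/(2r)}]\le1$. Hence $p_t(x)^{1/(2r)}\ge e^{-a}p_{t'}(x)$ except with probability $e^{-a}$. Also, the event that $x\in\mathcal J$ and $p_{t'}(x)<e^{-a}/N$ has probability at most $e^{-a}$. ∎

Say that $u$ *jumps at $\ell$* if $X_\ell(u,\pi(u))<n^{-\varepsilon}$ and $X_{\ell+1}(u,\pi(u))\ge1/\log n$.

**Lemma B.2.** The expected total number of jumps is $o(n)$.

*Proof.* Conditioning on the pins destroys Gaussianity, so we apply Lemma B.1 to a sample much larger than the set of pins. Fix $\ell<R$ and let $K=K_0\lceil\log n\rceil^3$. For $i\le K$ put $w_i=u_{K_0+i}$ and $x_i=\pi(w_i)$. Let $I^*$ be the set of $i$ for which $w_i$ jumps at $\ell$. The expected fraction of all neurons that jump at $\ell$ equals $\mathbb E|I^*|/K$.

Fix $I\subseteq[K]$ of size $q\ge K/\log^2n$. If $I^*=I$, then $x_I$ lies in a set determined by $(\mathcal B,Y_{t_{\ell+1}})$: enumerate the possible values of the pins, and then the at most $\log n$ likely partners of each $w_i$. This set has size at most $n^{2K_0}(\log n)^q\le(e^2\log n)^q$.

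Apply Lemma B.1 with $a=q\log(e^2\log^2n)$. There are at most $(e\log^2n)^q$ sets $I$ of size $q$. So except with probability $O(e^{-\sqrt n})$, either $|I^*|<K/\log^2n$ or
$$p_{t_\ell}(x_{I^*})\ge\exp(-C\rho|I^*|\log\log n)\ge n^{-\varepsilon|I^*|/2}.\tag4$$

Let $Z(x)$ be the largest size of a set $I$ such that $p_{t_\ell}(x_I)\ge n^{-\varepsilon|I|/2}$ and $X_\ell(w_i,x_i)<n^{-\varepsilon}$ for all $i\in I$. For a given $I$, at most $n^{\varepsilon|I|/2}$ tuples qualify. Under the product of the marginals $X_\ell(w_i,\cdot)$, each has probability at most $n^{-\varepsilon|I|}$. Hence, under that product law,
$$\mathbb E\,n^{\varepsilon Z/4}\le\sum_In^{-\varepsilon|I|/4}\le\exp(Kn^{-\varepsilon/4}).$$

By the chain rule, the expected relative entropy of the true law of $x$ given $\mathcal F_\ell$ with respect to the product law is at most $K\Delta_\ell$. The variational formula for relative entropy now gives, under the true law,
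$$\frac{\mathbb EZ}{K}\le\frac{4(\Delta_\ell+n^{-\varepsilon/4})}{\varepsilon\log n}.$$
By (4), $\mathbb E|I^*|/K\le\mathbb EZ/K+2/\log^2n$. Sum over $\ell$ and use (2). ∎

### B.3 Uniform bounds on the score

**Lemma B.3.** Let $z$ be a standard Gaussian vector and let $K\ge1$. For each $c$ in a finite set $\mathcal C$, fix a finite family of vectors $T$ with code lengths $L(T)$, meaning $\sum_Te^{-L(T)}\le1$. With probability at least $1-e^{-n}$, every law $\nu$ on any one family satisfies
$$\mathbb E_\nu\langle z,T\rangle\le\Big[2\Big(\mathbb E_\nu L+\frac{\log|\mathcal C|+n}{K}\Big)\Big(\mathbb E_\nu\|T\|^2+(K-1)\|\mathbb E_\nu T\|^2\Big)\Big]^{1/2}.$$

*Proof.* By the Gaussian tail bound and a union bound, the mean $\bar T$ of every $K$-tuple from one family satisfies
$$\langle z,\bar T\rangle\le\|\bar T\|\,\big[2\big(\log|\mathcal C|+n+\textstyle\sum_iL(T_i)\big)\big]^{1/2}.$$
Average over independent $T_i\sim\nu$ and apply Cauchy–Schwarz. ∎

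Put $\widehat W=Y_{t_0}/\sqrt{t_0(1+t_0)}$. It is standard Gaussian, independent of $\mathcal B$, and $\mathcal F_0$-measurable. Let $\widehat S$ be the score with $\widehat W$ in place of $W$, and let $\widehat S_m(A,B)=\langle(\widehat W_m,\widehat W_{m+1}),A\circ B\rangle$.

A *list of width $w$* is a set of entries with at most $w$ in each row. We use three counts.

- Arbitrary patterns have code lengths $|A|\log n+Cn$.
- There are at most $\exp(Cnw\log n)$ lists of width $w$.
- A list of width $w$ supports at most $\exp(Cn\log(1+w))$ patterns.

**Lemma B.4.** Fix $K_*\ge1+1/\varepsilon$. With probability $1-o(1)$ over $(\widehat W,W')$, the following hold for every $m\in H$ and every law of patterns $(A,B)$. Write $\bar A,\bar B$ for the means, $a=\mathbb E|A|$ and $b=\mathbb E|B|$.

**(a)** For all positive integers $K_1,K_2\le K_*$,
$$\widehat S_m(\bar A,\bar B)\le\Big[2\log n\,(K_1a+K_2b)\Big(\|\bar A\|_F^2+\frac a{K_1}\Big)\min\Big\{b,\|\bar B\|_F^2+\frac b{K_2}\Big\}\Big]^{1/2}+o(U).$$

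**(b)** If $B$ is decorrelated and $A,B$ are supported on fixed lists of width $n^{8\varepsilon}$, then
$$\mathbb E\widehat S_m(A,B)\le\widehat S_m(\bar A,\bar B)+C\sqrt\varepsilon\,U.$$

**(c)** If $B$ is decorrelated and supported on a fixed list of width $n^{2\varepsilon}$, and all entries of $\bar A$ are at most $n^{-\varepsilon}$, then
$$\mathbb E\widehat S_m(A,B)\le a\sqrt{2b\log n}+C\sqrt\varepsilon\,U.$$

*Proof.* Condition on $W'$ satisfying Lemma A.1. We apply Lemma B.3 with $z=\widehat W$.

(a) Let $T$ be the $\circ$-product of an average of $K_1$ copies of $A$ and an average of $K_2$ copies of $B$, all independent. Its expected code length is $(K_1a+K_2b)\log n+O(n)$. By Lemma A.1, $\mathbb E\|T\|^2$ is at most the product of the last two factors in the bracket, plus $o(n^2)$. Take $K=1$.

(b) Let $(A',B')$ be an independent copy of $(A,B)$. Whenever $B$ is decorrelated,
$$\|\operatorname{Cov}(A,B)\|_F^2=\mathbb E\big[\langle A,A'\rangle\langle B-\bar B,B'-\bar B\rangle\big]\le Cn\|\operatorname{Cov}B\|_F\le Cn^{11/6}.\tag5$$
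Take $T=A\circ B-A\circ B'$. By (5) and Lemma A.1, $\|\mathbb ET\|^2\le Cn^{11/6}$ and $\|T\|^2\le Cn^2$. Let $c$ specify the lists, so that $L\le C\varepsilon n\log n$. With $K=\lceil n^{1/8}\rceil$ we have $\log|\mathcal C|/K=o(n)$ and $K\|\mathbb ET\|^2=o(n^2)$. The claim follows.

(c) Write $A=A_1+A_2$, where $A_1$ is the restriction to entries with $\bar A\ge n^{-8\varepsilon}$. Put $a_i=\mathbb E|A_i|$.

The pattern $A_1$ lies in a list of width $n^{8\varepsilon}$, and $\|\bar A_1\|_F^2=o(n)$. Apply (b), and then (a) with $K_1=\lceil1/\varepsilon\rceil$ and $K_2=1$. This gives the bound $a_1\sqrt{2b\log n}+C\sqrt\varepsilon U$.

For $A_2$, take $T=A_2\circ B$ and let $c$ specify the list of $B$. Then $\mathbb EL\le(a_2+C\varepsilon n)\log n$. The variance bound on $|B|$ gives $\mathbb E\|T\|^2=a_2b+o(n^2)$. By (5),
$$\|\mathbb ET\|^2\le2\|\bar A_2\|_F^2\|\bar B\|_F^2+Cn^{11/6}\le Cn^{2-8\varepsilon}.$$
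With $K=\lceil n^{4\varepsilon}\rceil$ we again have $\log|\mathcal C|/K=o(n)$ and $K\|\mathbb ET\|^2=o(n^2)$. This gives the bound $a_2\sqrt{2b\log n}+C\sqrt\varepsilon U$. Add the two bounds. ∎

### B.4 The upper bounds in Theorem 4.1

By Lemma A.1 and Gaussian concentration, the maximal absolute score over all patterns has $L^2$ norm $O(U)$. Events of probability $o(1)$ therefore cost $o(U)$. Since $W-\widehat W$ has independent entries of variance at most $2/t_0$, the same bound gives
$$\mathbb E|S(P)-\widehat S(P)|\le CU/\sqrt{t_0}.$$

Let $\mathcal L_\ell$ consist of the entries at which some $X_i$, $i\le\ell$, is at least $n^{-\varepsilon}$. This list has width at most $(R+1)n^\varepsilon\le n^{2\varepsilon}$. Let $P^\ell$ be the restriction of $P$ to $\mathcal L_\ell$, with identities in layers $0$ and $M$.

With probability $1-o(1)$, the following three statements hold uniformly in their indices.

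**(i)** For $\ell\le\ell'$, in each hidden layer, the mass of $X_{\ell'}$ on $\mathcal L_\ell$ equals the size of $P^\ell$ up to $o(n)$. Indeed, by (3) the mean squared difference is $O(n^{1.8})$, and there are $O(\log^2n)$ cases.

**(ii)** For $\ell\ge1$, the restriction of $X_\ell$ to $\mathcal L_\ell\setminus\mathcal L_{\ell-1}$ has squared Frobenius norm $o(n)$. The expected sum of these squared norms is the expected sum of $X_\ell(u,\pi(u))$ over neurons $u$, taken at the time $\ell\ge1$ when $(u,\pi(u))$ enters the list. Each summand is below $1/\log n$ unless $u$ jumps, so Lemma B.2 applies.

**(iii)** $|P-P^{R-1}|=o(n)$. To see this, note that two conditionally independent copies of $W$ given $Y_{t_R}$ have correlation $t_R/(1+t_R)\ge\sqrt{1-s}$. By the Hermite expansion, the expected agreement of the two outputs increases with the correlation. Stability and Jensen's inequality give
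$$\mathbb E\sum_uX_R(u,\pi(u))=\mathbb E\|X_R\|_F^2\ge|\mathcal N|-o(n).$$
So all but $o(n)$ neurons have $X_R(u,\pi(u))\ge1/2$. Any of these that is missing from $P^{R-1}$ jumps at $R-1$.

**The last and first patterns.** Lemma A.1 and a union bound show that, with probability $1-o(1)$, all patterns satisfy
$$|\widehat S_m(A,B)|\le C\sqrt{n\log n\,(|A||B|+n^{5/3})}.$$
By (iii), $\mathbb E|\widehat S(P)-\widehat S(P^{R-1})|=o(U)$.

For each $I\subseteq\mathcal N$, apply Lemma B.1 to $\pi|_I$ with $t=0$, $t'=t_0$ and $a=|\mathcal N|+n$. If $I$ is the domain of $P^0$, enumerating the pins leaves at most $n^{2K_0+\varepsilon|\mathcal N|}$ candidates. After a union bound over $I$, we find that with probability $1-o(1)$, $P^0$ lies in a $\mathcal B$-measurable family of size $\exp(Ct_0\varepsilon n\log n)$. Since $\widehat W$ is independent of $\mathcal B$,
$$\mathbb E\widehat S(P^0)\le C\sqrt{t_0\varepsilon}\,U+o(U).$$

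**Grouping the times.** Set $\sigma_0=0$. Let $\sigma_{r+1}$ be the first $\ell\in(\sigma_r,R-1]$ at which $X_\ell$ has mass at least $\delta n$ on $\mathcal L_\ell\setminus\mathcal L_{\sigma_r}$. If there is none, let $\sigma_{r+1}=R-1$. These are stopping times. By (i), $\sigma_g=R-1$ with probability $1-o(1)$, where $g=\lceil2a(H)/\delta\rceil+1$.

For $r<g$, put $B^r=P^{\sigma_r}$ and $A^r=B^{r+1}-B^r$. Then
$$\widehat S(B^{r+1})-\widehat S(B^r)=\sum_{m\in H}\widehat S_m\big(A^r_m,(B^r_{m-1},B^r_{m+1})\big)+\sum_{m\in H}\widehat S_m\big(A^r_m,(A^r_{m-1},0)\big).\tag6$$

**Gain against earlier groups.** Apply Lemma B.4(c) to the first sum in (6), using the law given $\mathcal F_{\sigma_r}$. Under this law $\widehat W$ and $W'$ are fixed, and $B^r$ is decorrelated by (3). The pattern $A^r$ is supported outside $\mathcal L_{\sigma_r}$, so its mean has entries below $n^{-\varepsilon}$.

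Take expectations and use (i) to replace conditional sizes of $B^r$ by actual sizes. The total over $r$ is at most
$$\sqrt{2\log n}\ \mathbb E\sum_{r<g}\sum_{m\in H}|A^r_m|\sqrt{|B^r_{m-1}|+|B^r_{m+1}|}+Cg\sqrt\varepsilon\,U+o(U).$$
Up to $o(1)$, the vectors $(|B^r_m|/n)_m$ form a schedule with at most $R-1$ nontrivial rounds. The main term is therefore at most $(\mathrm{ALG}_{R-1}+o(1))U$.

**Gain within a group.** For the second sum in (6), use the law given $\mathcal F_{\sigma_{r+1}}$. Now $A^r$ is the restriction of $P$ to a known list, so Lemma B.4(b) replaces it by its conditional mean $N^r$.

By the definition of $\sigma_{r+1}$ and (i), the entries of $N^r$ listed before time $\sigma_{r+1}$ have mass at most $\delta n+o(n)$. By (ii), the remaining entries have squared Frobenius norm $o(n)$. Thus $\|N^r\|_F^2\le2\delta n$.

Write $\|N^r\|_1=\mu_rn$, and apply Lemma B.4(a) with $K_1=K_2=\max(1,\lceil\mu_r/\delta\rceil)$, having chosen $K_*$ large enough. The bound is
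$$C\delta\sqrt{K_1\mu_r}\,U+o(U)\le C\sqrt\delta\,(\mu_r+\delta)U+o(U).$$
Since $\mathbb E\sum_r\mu_r\le C$ and $g\delta\le C$, the second sums contribute at most $C(\sqrt\delta+g\sqrt\varepsilon)U+o(U)$.

Combining the estimates,
$$\frac{\mathbb ES(P)}U\le\mathrm{ALG}_{R-1}+C\Big(t_0^{-1/2}+\sqrt\delta+\sqrt{t_0\varepsilon}+\frac{\sqrt\varepsilon}\delta\Big)+o(1).$$
The first term is $\mathrm{ALG}_k$ in part 1 and at most $\mathrm{ALG}_\infty$ in part 2. Let $n\to\infty$, then $\varepsilon\to0$, and finally $\delta\to0$ and $t_0\to\infty$. ∎

### B.5 Attaining the bounds

For $k=0$, match neurons by the ranks of their biases. For $k\ge1$, choose $1<\kappa'<\kappa/k$ and set
$$\theta=(\log n)^{-\kappa'},\qquad q=\lfloor s^2n\rfloor .$$
Then $\theta\log n\to0$, $s\theta^{-k}\to0$ and $\log q\sim\log n$.

For a $q\times q$ matrix $Z$, let $\Phi(Z)$ be the permutation matrix in which each row in turn takes its best unused column. Let $Z_\theta$ be a copy of $Z$ at noise level $\theta$, and put $\bar\Phi(Z)=\mathbb E[\Phi(Z_\theta)\mid Z]$.

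**Lemma B.5.** For standard Gaussian $Z$,
$$\mathbb E\langle Z,\Phi(Z)\rangle\sim q\sqrt{2\log n},\qquad\mathbb E\|\Phi(Z)-\bar\Phi(Z)\|_F^2=o(q).$$
If $Z,\tilde Z$ are jointly Gaussian, each standard, with cross-covariance operator $\Sigma$, then
$$\mathbb E\|\bar\Phi(Z)-\bar\Phi(\tilde Z)\|_F^2\le2q\|\mathrm{Id}-\Sigma\|_{op}/\theta .$$

*Proof.* The first claim follows by summing the expected maxima of $q,q-1,\dots,1$ independent Gaussians.

For the second, let $z$ be standard Gaussian in dimension at most $q$. For $x\ge0$, shifting one coordinate at a time gives
$$\mathbb E\,\#\{j:z_j+x\ge\max z\}=\mathbb Ee^{x\max z-x^2/2}\le e^{x\sqrt{2\log q}}.$$
Hence noise $\theta$ changes the maximizing coordinate with probability at most
$$\eta:=\mathbb Ee^{\xi_+\sqrt{2\log q}}-1=o(1),\qquad\xi\sim N\big(0,\tfrac{2\theta}{1-\theta}\big).$$
Run $\Phi$ on $Z$ and $Z_\theta$ together. If $r$ columns remain and there have been $D$ disagreements, the next row disagrees with probability at most $2D/r+\eta$. Solve this recursion while $r\ge\delta q$. The expected total number of disagreements is at most $q\eta e^{2/\delta}+\delta q$ for every $\delta>0$, so it is $o(q)$. Jensen's inequality gives the second claim.

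For the third, $\Sigma$ acts on the Hermite component of degree $p$ as $\Sigma^{\otimes p}$, and $\|\mathrm{Id}-\Sigma^{\otimes p}\|_{op}\le p\|\mathrm{Id}-\Sigma\|_{op}$. Smoothing multiplies the squared norm of that component by $(1-\theta)^p$. Now use $p(1-\theta)^p\le1/\theta$ and $\|\Phi\|_F^2=q$. ∎

**The aligner.** Take an optimal $k$-round schedule. We may assume that each positive increment multiplies a positive square root, since any other increment can be moved to round $0$ without loss.

Sort the neurons of each network by bias. This makes the construction equivariant and leaves the weights independent Gaussians. Divide the indices among the rounds according to the schedule, identically in both networks. Split rounds $1,\dots,k$ into blocks of size $q$, and put the $o(n)$ leftover indices in round $0$. Round $0$, which includes layers $0$ and $M$, is matched by the identity.

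Each block outputs a permutation and passes a smoothed version to later rounds. Consider a block with $p=\Theta(n)$ neighbors from earlier rounds. Let $\Pi$ and $B$ be the $p\times p$ direct sums of their permutations and smoothed matrices. Let $V,V'$ be the $q\times p$ weights joining the block to them in the two networks. Take the polar decomposition
$$Y=V'B^T=(YY^T)^{1/2}O,$$
where $O$ has orthonormal rows, and set $Z=VO^T$. The block outputs $\Phi(Z)$ and passes on $\bar\Phi(Z)$.

The matrices $V,V'$ have not been used earlier, so $Z$ is standard Gaussian given the past and $V'$. Lemma B.5, applied to the earlier blocks, gives $\mathbb E\|\Pi-B\|_F^2=o(n)$.

**Value.** For fixed $N$ with $\|N\|_{op}\le4$, Hanson–Wright and a net argument give
$$\|V'NV'^T-(\operatorname{tr}N)\mathrm{Id}\|_{op}\le C\sqrt{qn}\le Csn,\tag7$$
both in expectation and with probability $1-O(e^{-q})$. The block's score against earlier rounds is $\langle\Phi(Z),V\Pi V'^T\rangle$, and
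$$V\Pi V'^T=\sqrt p\,Z+Z\big((YY^T)^{1/2}-\sqrt p\,\mathrm{Id}\big)+V(\Pi-B)V'^T.$$
The last two terms have conditionally Gaussian entries. By (7), their largest variance has expectation $o(n)$, so their largest absolute entry has expectation $o(\sqrt{n\log n})$.

The block therefore gains $(1+o(1))q\sqrt{2p\log n}$. Weights within a round are never read and contribute zero in expectation. Summing over blocks gives the value $\mathrm{ALG}_k$.

**Stability.** Mark the run on $v_s$ by tildes. We claim that the smoothed matrices through round $r$ differ by $O_{\mathbb P}(ns\theta^{-r})$ in squared Frobenius norm. This is clear for $r=0$.

In round $r$, corresponding rows of $Z$ and $\tilde Z$ have conditional cross-covariance $\sqrt{1-s}\,O\tilde O^T$. With probability $1-o(1)$, both $\|B\|_F^2$ and $\|\tilde B\|_F^2$ exceed $p/2$. Apply (7) to $B^TB$, $\tilde B^T\tilde B$ and $B^T\tilde B$. Simultaneously for all blocks,
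$$\|\mathrm{Id}-O\tilde O^T\|_{op}\le1-\frac{\langle B,\tilde B\rangle}{\|B\|_F\|\tilde B\|_F}+O(s)=O\Big(s+\frac{\|B-\tilde B\|_F^2}n\Big).$$
Lemma B.5 and Markov's inequality complete the induction.

Since $s\theta^{-k}\to0$, the smoothed matrices differ by $o_{\mathbb P}(n)$ in squared norm. By the second claim of Lemma B.5, so do the permutations. For permutations this squared norm equals the $\ell_1$ distance and is always $O(n)$, so the aligner is $s$-stable.

For polynomial running time, estimate each $\bar\Phi(Z)$ from $n$ samples. This adds $O(1)$ to the total mean squared error in each round and affects none of the bounds.

Finally, by the Hermite expansion, a stable aligner that outputs permutations remains stable at every smaller noise level. If $s=(\log n)^{-\omega(1)}$, every $\mathrm{ALG}_k$ is therefore attained. This completes the proof of Theorem 4.1. ∎

## C Proofs for Section 5

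*Proof of Proposition 5.1.* Fix a layer. Its Sinkhorn limit has the form $X_{ij}=e^{Q_{ij}+r_i+c_j}$. It maximizes $\langle Q,X\rangle-\sum X_{ij}\log X_{ij}$ over doubly stochastic matrices.

Mark the run on $v_s$ by tildes. The row and column terms cancel, so Pinsker's inequality gives
$$\langle X-\tilde X,Q-\tilde Q\rangle=\langle X-\tilde X,\log X-\log\tilde X\rangle\ge\|X-\tilde X\|_1^2/d_m .$$
By exchangeability, the left side has expectation
$$2\,\mathbb E\big\langle X,Q-\mathbb E[\tilde Q\mid v,v']\big\rangle\le2d_ms\Gamma .$$
The output is thus $s$-stable whenever $s\Gamma\to0$, and Theorem 4.1 gives both upper bounds.

For the construction, take an optimal one-round schedule as in B.5, and call the neurons of round $0$ *anchors*. Give the anchor of bias rank $i$ the feature $(e_i,0)$. Give every other neuron the feature $(0,w_i)$, where $w_i\in\mathbb R^p$ lists its weights to the anchors in adjacent layers. Let $Q$ be the cosines multiplied by $\beta=\sqrt n(\log n)^{3/4}$.

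Let $\mathcal A=\Delta-W\cdot\nabla$ be the generator of the noise semigroup. Integrating along the semigroup gives $\Gamma\le\mathbb E\|\mathcal AQ\|_\infty$. Logits involving an anchor do not depend on $W$. The others satisfy $\mathcal AQ_{ij}=-(p-1)Q_{ij}/\|w_i\|^2$. The largest absolute cosine between non-anchors is $O(\sqrt{\log n/n})$, in expectation and with high probability, and the cosines are independent of the norms. Hence $\Gamma=O((\log n)^{5/4})$.

With high probability all cosines exceed $-1/2$. For an anchor $i$ and $j,l\ne i$, we then have
$$X_{ij}X_{li}=X_{ii}X_{lj}e^{-\beta-Q_{lj}}\le e^{-\beta/2}.$$
Summing over $j$ and $l$ gives $(1-X_{ii})^2\le d_m^2e^{-\beta/2}$. So anchors are matched by rank up to a negligible error.

The entropy term is at most $d_m\log d_m$. Therefore, on the non-anchors, $X$ maximizes the total cosine up to $d_m\log d_m/\beta$. Uniformly in $i$ and $j$, $\|w_i\|\|w'_j\|=(1+o(1))p$ with high probability. So $X$ maximizes $\sum X_{ij}\langle w_i,w'_j\rangle$ up to $o(U)$. By B.5, these maxima sum to at least $(\mathrm{ALG}_1-o(1))U$ in expectation. The remaining weights are never read and contribute zero. ∎

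The bound $\Gamma\le p^2\,\mathbb E\|Q\|_\infty$ for logits of degree $p$ follows from Markov's polynomial inequality. Indeed, $\varrho\mapsto T_\varrho Q$ is a polynomial of degree at most $p$, bounded on $[-1,1]$ by $\mathbb E\|Q\|_\infty$ in the norm $\mathbb E\|\cdot\|_\infty$, and $1-\sqrt{1-s}\le s$.

*Proof of Proposition 5.2.* Replace a soft output by independent random permutations with the same means, and condition on the seed. The output $g$ is then a function of $v$ and the features $f$ of $v'$, which take at most $2^{bd|\mathcal N|}$ values.

Put $\mu(f)=\mathbb E_v[g(v,f)^{-1}_\#W]$. For every unit vector $y$,
$$\langle\mu(f),y\rangle\le\mathbb E\max_{h\in G}\langle W,h_\#y\rangle\le\sqrt{2\log|G|},$$
so $\|\mu(f)\|\le\sqrt{2\log|G|}$. By independence of $v$ and $v'$,
$$\mathbb ES\le\mathbb E\max_f\langle\mu(f),W'\rangle\le2\sqrt{bd\,|\mathcal N|\log2\,\log|G|}\le CU\sqrt{bd/n}.\qquad∎$$
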